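\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\s}{\mathbf{s}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}

\title{Temporal Network Creation Games with Flexible Labels:\\ One Step Back, Two Steps Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many networks, the participants decide both whom to connect to and when. Gawendowicz, Klodt, Morgensterns and Skretas model this as a game in which $n$ agents buy time-labeled edges in order to reach one another. For uniform label costs and non-strict paths, they show that the Price of Anarchy is below $2$ and at least $2-\mathcal{O}(1/\sqrt n)$. We give a simpler proof by replacing their equilibrium: the agents stand on a line, and each buys an early edge one step back and a late edge two steps forward. This works for every $n\ge3$ and improves the lower bound to $2-2/(n-1)$, which a short additional argument shows to be the exact value. For strict paths, uniform label costs and $n\ge4$, nearly the same construction gives a Price of Stability of $1$, even if labels may be arbitrarily low.
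\end{abstract}

\section{Introduction}

A message can be relayed along a chain of meetings only if the meetings take place in the right order. When the participants schedule and pay for their own meetings, they may end up holding more of them than a planner would need. The Price of Anarchy (PoA) measures this waste in the worst stable outcome, and the Price of Stability (PoS) measures it in the best one.

Gawendowicz et al.~\cite{flexible} study these ratios in a temporal network creation game where the buyer of an edge also picks its time label. In their basic variant, all labels cost the same and consecutive edges of a path may have equal labels. Their theorem on this variant \cite[Theorem~5, with Lemma~4]{flexible} states that
\begin{equation}\label{eq:source}
2-\mathcal{O}(1/\sqrt n)\;\le\;\PoA\;<\;2 .
\end{equation}
For the lower bound, they divide $n=k^2$ agents into $k$ groups, connect each group by a path, and select a hub in each group. They then distribute the non-hubs among the hubs of the other groups and check stability separately for hubs and non-hubs. We show that a single path with shortcuts does the job.

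\subsection{Our Contribution}

We prove \eqref{eq:source} with an equilibrium in which agent $i$ buys edges to $i-1$ and $i+2$, as far as these exist. One argument shows stability for all agents. Without the purchases of $i$, vertex $1$ can be reached only from the left of $i$, and vertex $i+2$ only from the right of $i$. Hence no single edge serves both purposes. The construction needs no groups, hubs or assignment, and it applies to all $n\ge3$. The bound $\PoA<2$ already has a short proof in \cite{flexible}. We keep that argument and give it in full.

The proof of \eqref{eq:source} ends with Theorem~\ref{thm:main} and uses no outside results. Two additions follow it. Proposition~\ref{prop:exact} shows that our equilibrium is a worst one. Section~\ref{sec:strict} adapts the construction to strict paths. This reproves two PoS results of \cite{flexible} and settles the existence of equilibria with arbitrarily low labels, left open there for $n>6$. Table~\ref{tab:results} compares the results.

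\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Paths & Labels & Result in \cite{flexible} & This paper\\
\midrule
Non-strict & Positive & $2-\mathcal{O}(1/\sqrt n)\le\PoA<2$ & $\PoA=2-\frac{2}{n-1}$, $n\ge3$\\
Strict & Positive & $\PoS=1$, $n\ge4$ & same, new proof\\
Strict & Proper & $\PoS=1$, $n\ge4$ & same, new proof\\
Strict & Arbitrarily low & $\PoS=1$, $n\le6$ & $\PoS=1$, $n\ge4$\\
\bottomrule
\end{tabular}
\caption{Results for uniform label costs.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The static Network Creation Game is due to Fabrikant et al.~\cite{fabrikant}. Bil\`o et al.~\cite{bilo23,bilo24} carried it over to temporal graphs in the sense of Kempe et al.~\cite{kempe}, with labels prescribed by a host graph.

The closest work is \cite{flexible}. From it we take the model, the exchange argument of Lemma~\ref{lem:tree}, and the idea of proving stability by naming targets that no single purchase can serve together. Their equilibrium has only two distinct labels, and they reuse it for a non-uniform label cost. Ours has $n-1$ distinct labels, which the game permits, and we use it only for uniform costs. Bui-Xuan et al.~\cite{buixuan} also let agents choose labels, but with strict paths and a cost that includes hop distances. One of their equilibria combines a long path of increasing labels with a hub.

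Connecting a network by first gathering information and then spreading it is a classical idea from gossip theory, as is the four-cycle at the center of our strict construction~\cite{baker}. Carnevale et al.~\cite{carnevale} give a recent account of this literature in terms of temporal graphs.

\section{Preliminaries}

\subsection{Temporal Graphs}

A \emph{temporal graph} is an undirected graph in which each edge has one integer \emph{label}. An edge with label $\ell$ is an \emph{$\ell$-edge}. A path is \emph{temporal} if its labels are non-decreasing (the \emph{non-strict} setting) or increasing (the \emph{strict} setting). Vertex $u$ \emph{reaches} $v$ if a temporal path, possibly empty, leads from $u$ to $v$. A temporal walk suffices, since its cycles can be cut out. The graph is \emph{temporally connected} if every vertex reaches every other.

A \emph{reachability tree} with root $r$ is a spanning tree in which every path starting at $r$ is temporal. In the non-strict setting, such a tree exists whenever $r$ reaches all vertices. To build it, start from $r$, go through the labels $\ell$ in increasing order, and attach new vertices by $\ell$-edges for as long as possible. A \emph{first child} is a child of $r$ whose edge to $r$ has the smallest label among the tree edges at $r$.

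\subsection{The Model}

Let $V$ be a set of $n$ agents. Each agent $v$ chooses a set $S_v$ of pairs $(u,\ell)$, each of which buys the edge $\{v,u\}$ with label $\ell$. The profile $\s=(S_v)_{v\in V}$ defines the temporal graph $G(\s)$ of all bought edges, where an edge bought several times gets its smallest label. For a constant $K\ge2$, agent $v$ pays
\[
c(v,\s)=|S_v|+K\cdot|\{u\in V : v\text{ does not reach }u\text{ in }G(\s)\}| .
\]
A profile is a \emph{Nash equilibrium} (NE) if no agent can lower its cost by changing only its own strategy. The \emph{social cost} is the sum of all costs, and its minimum is the \emph{social optimum}. Dividing the largest and the smallest social cost of an NE by the social optimum gives the PoA and the PoS, respectively.

Every NE is temporally connected, because an agent would rather buy a direct edge than pay $K$. No edge of an NE is bought twice, because one purchase could be dropped without changing the graph. Thus the social cost of an NE is its number of edges.

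Let $H_v$ be the temporal graph formed by the purchases of all agents other than $v$. On a path starting at $v$, only the first edge can depend on $S_v$. This gives the following fact, in both settings and for any labels.

\begin{observation}\label{obs:first}
If $v$ does not reach $t$ in $H_v$, then every strategy with which $v$ reaches $t$ buys an edge to a vertex that reaches $t$ in $H_v$.
\end{observation}

\subsection{Variants}

Labels are \emph{positive} unless stated otherwise. The \emph{proper} variant also requires adjacent edges to have different labels, and the \emph{arbitrarily low} variant allows all integers. In \cite{flexible}, label restrictions are enforced by penalties of at least $n$. The two formulations give the same results here. In Section~\ref{sec:nonstrict}, no best response or optimum incurs a penalty, since an agent can connect the whole graph with $n-1$ edges of label $1$. The proof in Section~\ref{sec:strict} covers penalties directly.

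\section{Uniform Label Cost}

\subsection{Non-strict Paths}\label{sec:nonstrict}

The social optimum is $n-1$. A star of $1$-edges attains this cost, and with fewer edges the graph is disconnected, so that every agent pays at least $K$. We begin with the upper bound, following \cite{flexible}.

\begin{lemma}\label{lem:tree}
Let $T$ be a reachability tree of an NE, with root $r$ and first child $w$. Then $r$ and $w$ buy no edge outside $T$, and every other agent buys at most one edge that does not lead to one of its children. In particular, an NE with $n\ge2$ has at most $2n-3$ edges.
\end{lemma}

\begin{proof}
Both $r$ and $w$ reach everyone within $T$, so they would drop any other edge. Suppose another agent $v$ buys two edges that do not lead to its children, and let it replace them by a $1$-edge to $r$. It still reaches its descendants along $T$, and it reaches all other vertices through $r$, since their tree paths avoid $v$. This lowers its cost, a contradiction. So $T$ has $n-1$ edges and at most $n-2$ edges lie outside it.
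\end{proof}

\begin{theorem}\label{thm:main}
For non-strict paths, uniform label costs and every $n\ge3$,
\[
2-\frac{2}{n-1}\;\le\;\PoA\;<\;2 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:tree} gives the upper bound, so it remains to find an NE with $2n-4$ edges. Let $V=\{1,\dots,n\}$. Each agent $i\ge2$ buys
\begin{itemize}
\item a \emph{short} edge to $i-1$ with label $n+1-\max\{i,3\}$, and
\item a \emph{long} edge to $i+2$ with label $n$, if $i+2\le n$.
\end{itemize}
These are $(n-1)+(n-3)=2n-4$ edges (see Figure~\ref{fig:line}). Every short edge is earlier than every long edge, so a temporal path consists of short edges followed by long edges.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,font=\small]
\foreach \i in {1,...,7} \node[circle,draw] (v\i) at (1.5*\i,0) {$\i$};
\foreach \a/\b/\l in {2/1/5,3/2/5,4/3/4,5/4/3,6/5/2,7/6/1}
  \draw[->,thick] (v\a) -- node[above] {$\l$} (v\b);
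\foreach \a/\b in {2/4,4/6}
  \draw[->,dashed] (v\a) to[bend left=55] node[above] {$7$} (v\b);
\foreach \a/\b in {3/5,5/7}
  \draw[->,dashed] (v\a) to[bend right=55] node[below] {$7$} (v\b);
\end{tikzpicture}
\caption{The equilibrium for $n=7$. Arrows point away from the buyer. All edges can be traversed in both directions.}
\label{fig:line}
\end{figure}

The graph is temporally connected: every agent reaches $1$, $2$ and $3$ by short edges, and long edges continue from $2$ and $3$ to all other vertices.

For stability, fix an agent $i\ge2$ and consider $H_i$.
\begin{enumerate}
\item[(A)] \emph{Only vertices $j<i$ reach $1$.} No long edge is incident to $1$, so a temporal path to $1$ has only short edges. From $j\ge i$, it would need the missing edge $\{i-1,i\}$.
\item[(B)] \emph{If $i+2\le n$, only vertices $j>i$ reach $i+2$.} Since $\{i,i+2\}$ is missing, the short part of a temporal path to $i+2$ must end in $\{i+2,i+4,\dots\}$. From $j\le i$, it would pass through $i,i+1,i+2$ in this order, along decreasing labels.
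\end{enumerate}
By Observation~\ref{obs:first}, agent $i$ can reach everyone only by buying an edge to some $j<i$ and, if $i+2\le n$, another to some $j>i$. This is as many edges as it buys now. Missing a vertex costs $K\ge2$, which is no improvement either. Agent $1$ pays nothing, so the profile is an NE.
\end{proof}

This completes the proof of \eqref{eq:source}. Choosing the tree in Lemma~\ref{lem:tree} with more care closes the remaining gap of one edge.

\begin{proposition}\label{prop:exact}
For non-strict paths, uniform label costs and $n\ge3$, every NE has at most $2n-4$ edges. Hence $\PoA=2-\frac{2}{n-1}$.
\end{proposition}

\begin{proof}
Given a reachability tree, call an agent \emph{clean} if it buys no edge outside the tree. By Lemma~\ref{lem:tree}, the root, a first child, and any agent that buys the edge to its parent are clean. By the same lemma, it suffices to find a tree with three clean agents.

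\medskip\noindent\textbf{Case 1:} Some agent $b$ buys nothing. If some $r\ne b$ is not adjacent to $b$, take a tree rooted at $r$. Then $r$, a first child and $b$ are clean. Otherwise, the star centered at $b$ is a reachability tree in which every other agent buys the edge to its parent, so all agents are clean.

\medskip\noindent\textbf{Case 2:} Every agent buys an edge. Let $\mu(u)$ be the smallest label bought by $u$. Choose $v$ maximizing $\mu$, and let $\{v,r\}$ be an edge that $v$ buys with label $\mu(v)$. Take a reachability tree $T$ rooted at $r$. Agent $r$ buys an edge with label $\mu(r)\le\mu(v)$, which lies in $T$ and differs from $\{v,r\}$. Hence there is a first child $w\ne v$, and $\{r,w\}$ has label at most $\mu(v)$.

If a child of $v$ buys the edge to $v$, then this child, $r$ and $w$ are clean. Otherwise, $v$ buys all edges to its children, so their labels are at least $\mu(v)$. Replacing the edge from $v$ to its parent by $\{v,r\}$ then gives a reachability tree in which $w$ is still a first child. In this tree, $r$, $w$ and $v$ are clean.
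\end{proof}

\subsection{Strict Paths}\label{sec:strict}

To determine the optimum for strict paths, we use the gossip theorem~\cite{baker}. It states that if each of $n\ge4$ people has a secret, and the two parties to a call exchange all they know, then every sequence of calls that tells everyone everything has length at least $2n-4$.

\begin{lemma}\label{lem:gossip}
For strict paths, any integer labels and $n\ge4$, every profile has social cost at least $2n-4$.
\end{lemma}

\begin{proof}
Treat the edges as calls, sorted by label with ties broken arbitrarily. Append a call between $u$ and $v$ for each ordered pair such that $u$ does not reach $v$. Everyone then learns everything, and the number of calls is at most the social cost.
\end{proof}

We now make the labels of our equilibrium proper by ending the line in a four-cycle. For $n=4$ and $n=5$, this recovers the examples in \cite[Figure~5]{flexible}, up to the values of the labels.

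\begin{theorem}\label{thm:strict}
For strict paths, uniform label costs and every $n\ge4$, an NE exists and $\PoS=1$. This holds for positive, proper and arbitrarily low labels.
\end{theorem}

\begin{proof}
Let $V=\{0,\dots,n-1\}$. Each agent $i\ge2$ buys a short edge to $i-1$ with label $n-i$ and, if $i+2\in V$, a long edge to $i+2$ with label $n+i$. Agent $1$ buys a short edge to $0$ with label $1$, and agent $0$ buys a long edge to $3$ with label $n$. There are $n-1$ short and $n-3$ long edges, and the labels are positive and proper.

The temporal paths $1,2,4,6,\dots$ and $0,3,5,7,\dots$ cover $V$ and use only labels at least $n-2$. Before time $n-2$, each of the agents $0$ and $1$ reaches both $0$ and $1$, and every other agent reaches both $2$ and $3$. Thus every agent arrives in time at an endpoint of the first edge of each path, and the graph is temporally connected.

For $i\ge2$, the proofs of (A) and (B) apply unchanged, with (B) used when $i+2\in V$. By Observation~\ref{obs:first}, these agents cannot improve, whatever integer labels they choose. Each agent $i\in\{0,1\}$ buys one edge and does not reach $3$ in $H_i$. Indeed, a path to $3$ would enter $2$ at time $n-2$. This is too late for $\{2,3\}$, and the long edges from $2$ lead only to even vertices, after all short edges have passed. So these two agents cannot improve either.

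The profile is therefore an NE of cost $2n-4$, which is optimal by Lemma~\ref{lem:gossip}. Since its labels are positive and proper, it remains stable and optimal when other labelings are forbidden or penalized.
\end{proof}

\section{Outlook and Open Questions}

The same pattern of purchases gives a worst equilibrium for non-strict paths and a best one for strict paths. It relies on a linear number of distinct labels and on agents being indifferent between labels. This suggests two questions for non-strict paths: (i) What is the exact PoA if labels must come from $\{1,\dots,t\}$ for a fixed $t\ge2$? (ii) What is the exact PoA under the label cost $f^\uparrow$ of \cite{flexible}, which favors late labels and for which that paper gives the bounds $2-\mathcal{O}(1/\sqrt n)$ and $3$?

\end{document}
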